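# Minimax Estimation of Proportional Marginal Effects Without Margin Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional marginal effects (PME) measure variable importance without crediting inactive inputs that are correlated with active ones. Cho and Joseph recently introduced an estimator for noisy data, called PRIME, and proved that it is consistent. However, their theorem gives no rate, keeps the number of active inputs bounded, and assumes fixed selection margins and uniformly accurate risk estimates. In this article, we replace the margins by an Efron–Stein inequality with constant $\kappa$ and prove finite-sample bounds that allow arbitrarily weak active inputs. For a bounded response and $q$ active inputs among $p$ discrete inputs, the minimax error is

$$\min\Big\{1,\ \sqrt{(\kappa q)^{q-1}/n}+(\kappa q)^q\log p/n\Big\},$$

up to factors exponential in $q$. A hold-out version of PRIME attains it. For fixed $\kappa\ge2$, uniform consistency therefore has a sharp threshold at $q\sim\ell/\log\ell$, where $\ell=\log(n/\log p)$. The main tool is a Lipschitz bound for the proportional value that remains valid near null coalitions.

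## 1. Introduction

Given a sample of correlated inputs and a noisy output, how accurately can the explained variance be divided among the inputs? The answer depends on the rule of division. Shapley effects (Owen, 2014; Song et al., 2016) are linear in the normalized subset variances, so errors pass through them in a controlled way. Williamson and Feng (2020) develop root-$n$ inference for them. Karakulev and Singh (2026) show that, for noiseless binary labels and a known input law, estimating them costs at most a logarithmic factor more than prediction. However, Shapley effects reward an inactive input for being correlated with an active one.

Herin et al. (2024) removed this defect with proportional marginal effects (PME), which apply the proportional value (Feldman, 1999; Ortmann, 2000) to total Sobol' indices. In linear regression the same construction is known as PMVD (Feldman, 2005). The proportional value divides by subset values that may be close to zero, and this makes its estimation delicate. Feldman (2007) computed its derivatives, and Grömping (2007) observed in simulations that PMVD is more variable than its Shapley counterpart.

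Cho and Joseph (2026) proposed PRIME, which first selects inputs, following Huang and Joseph (2025), and then computes PME on the selected set. Their main result, Theorem 3 of that paper, proves consistency with $p$ allowed to grow. It assumes a bounded number of active inputs, a stable ridge initialization, fixed margins for the forward and backward steps, and uniformly consistent risk estimates. The screening guarantee of Chatterjee et al. (2026) also uses a fixed margin. We are not aware of a margin-free rate or a minimax lower bound for PME.

The margins exclude weak active inputs, and these are the inputs that make PME hard to estimate. To see this, let $X_1,\dots,X_d$ be independent standard normal variables with normalized sum $S$. Let $X_{d+1}$ be a standardized noisy copy of $S$ with correlation $0.9$, and let the regression mean be $S+0.001X_{d+1}$. For $d=1$, the PME of $X_{d+1}$ is about $10^{-6}$, in line with a similar example of Cho and Joseph. For $d=10$ it is about $0.015$, and for $d=20$ it is about $0.80$. It is exactly zero if the coefficient $0.001$ is replaced by zero.

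Our first contribution is to determine how large this amplification can be. If the total effects satisfy an Efron–Stein inequality with constant $\kappa\ge2$, the worst-case Lipschitz constant of PME on $q$ inputs is $(\kappa q)^{q-1}$, up to a factor exponential in $q$. It does not depend on the smallest active effect.

Our second contribution concerns estimation. We bound the error of PRIME for every selector and every risk estimator, and this bound contains the theorem of Cho and Joseph as a special case. We then give a hold-out version whose error is controlled by the prediction error of a regression method on subsets of the active inputs alone.

Our third contribution is a matching lower bound, which also shows how fast the number of active inputs may grow. Table 1 compares the two guarantees.

**Table 1.** End-to-end guarantees for PME.

| | Cho and Joseph (2026), Theorem 3 | Theorems 3 and 4 below |
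|---|---|---|
| Selection | Forward–backward | Best subset |
| Response | Square-integrable | Bounded |
| Structural condition | Fixed margins, stable initialization | Efron–Stein inequality |
| Accuracy of subset risks | Assumed | Derived |
| Number of active inputs | Bounded | May grow, with a sharp threshold |
| Conclusion | Consistency | Finite-sample rate and matching lower bound |

Section 2 expresses PME through a random chain of subsets, and Section 3 gives the stability theorem. Section 4 derives the upper bounds and Section 5 the minimax rate. Section 6 closes with the limits of these results. All proofs appear in the Supplementary Material. Throughout, $K$ and $c$ are positive absolute constants whose values may change between displays.

## 2. From Total Effects to Random Chains

### 2.1 Total Effects

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$, $p\ge2$ and $\mathbb E Y^2<\infty$. Let $P=\{1,\dots,p\}$. For $U\subseteq P$, put

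$$m_U=\mathbb E(Y\mid X_U),\qquad \mathcal L(U)=\mathbb E(Y-m_U)^2.$$

Write $m=m_P$, and assume $V=\operatorname{Var}(m)>0$. The signal lost by using only $X_U$ is

$$R(U)=\mathcal L(U)-\mathcal L(P)=\|m-m_U\|^2,$$

where $\|\cdot\|$ is the $L^2$ norm under the input law. Thus $R(\varnothing)=V$.

As in Cho and Joseph (2026), we assume that the sets with $R(U)=0$ have a unique inclusion-minimal element $A$, the active set. For $D\supseteq A$, the total-effect game is

$$T_D(B)=R(D\setminus B)/V,\qquad B\subseteq D.$$

It belongs to the class $\mathcal M_D$ of monotone set functions with $t(\varnothing)=0$ and $t(D)=1$.

### 2.2 Proportional Marginal Effects

Call a game $t\in\mathcal M_D$ positive if it is positive on all nonempty sets. For such a game, give a chain $\varnothing=C_0\subset C_1\subset\dots\subset C_k$ with $|C_j|=j$ the weight $\prod_{j=1}^k t(C_j)^{-1}$. Let $Z_t(B)$ be the total weight of the chains that end at $B$, with $Z_t(\varnothing)=1$. The proportional value is

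$$\operatorname{PV}_i(D,t)=Z_t(D\setminus\{i\})/Z_t(D).$$

The *random chain* of $t$ is a chain ending at $D$, drawn with probability proportional to its weight. Since $t(D)=1$, the value $\operatorname{PV}_i(D,t)$ is the probability that $i$ enters this chain last.

For general $t\in\mathcal M_D$, replace $t$ by $\max(t,\theta)$ on nonempty sets and let $\theta\downarrow0$. Herin et al. (2024, Theorem 1) show that the limit is

$$\operatorname{PV}^0_i(D,t)=\frac{\sum_{N\not\ni i}Z_{t_N}\{D\setminus(N\cup\{i\})\}}{\sum_N Z_{t_N}(D\setminus N)}.\tag{1}$$

Here $N$ ranges over the sets of largest cardinality with $t(N)=0$, and $t_N(B)=t(N\cup B)$. Our target is the PME vector

$$\psi^\star=\operatorname{PV}^0(P,T_P).$$

We use two consequences of (1). First, $\operatorname{PV}^0(D,T_D)$ padded with zeros equals $\psi^\star$ for every $D\supseteq A$ (Cho and Joseph, 2026, Proposition 1). Second, adding players who affect no value of a game gives them zero and leaves the other allocations unchanged.

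### 2.3 A Weak Proxy

Consider $d$ symmetric players and one extra player. Suppose a set with $k$ symmetric players has value proportional to $a_k$ if it contains the extra player, and to $b_k$ otherwise. A chain in which the extra player enters after $j$ others has weight proportional to $\prod_{k=1}^j b_k^{-1}\prod_{k=j}^d a_k^{-1}$. Hence the allocation $\psi$ of the extra player satisfies

$$\frac1\psi=\sum_{j=0}^d\ \prod_{k=j+1}^d\frac{b_k}{a_{k-1}}.\tag{2}$$

In the Gaussian example of Section 1, with correlation $\rho$ and coefficient $\beta$,

$$a_k=(1+\beta\rho)^2\frac kd+\beta^2(1-\rho^2),\qquad b_k=\Big(\frac dk+\frac{\rho^2}{1-\rho^2}\Big)^{-1}.$$

The values quoted there follow from (2). As $\beta\to0$,

$$\psi\sim\beta^2(1-\rho^2)\prod_{k=1}^d\Big(1+\frac{\rho^2}{1-\rho^2}\,\frac kd\Big).$$

Thus each level of the chain multiplies the influence of the weak input.

## 3. Stability of the Proportional Value

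We control dependence by comparing a joint deletion loss with the sum of the individual losses:

$$T_D(B)\le\kappa\sum_{j\in B}T_D(\{j\})\qquad\text{for all }B\subseteq D.\tag{3}$$

**Assumption 1.** $|A|\le q$, and there is $\kappa\ge1$ such that (3) holds for every $D=A\cup U$ with $|U|\le q$.

This is a quantitative form of the uniqueness of $A$: inputs that are nearly dispensable one at a time are nearly dispensable together. It puts no lower bound on the active effects. The following proposition gives three sufficient conditions.

**Proposition 1.** *Let $D\supseteq A$. Inequality (3) holds in each of these cases.*

*(a) The law of $X_D$ has a density between $c_1>0$ and $c_2$ with respect to a product probability measure, and $\kappa=c_2/c_1$.*

*(b) $X_D$ is nonsingular Gaussian, $m$ is linear, and $\kappa$ is the condition number of $\operatorname{Cov}(X_D)$.*

*(c) $R(D\setminus\{j\})\ge\Delta>0$ for all $j\in A$, and $\kappa=V/\Delta$.*

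Since $T_D(\{j\})=0$ for $j\notin A$, inequality (3) and $|A|\le q$ imply that $t=T_D$ satisfies

$$t(B)\le\lambda\max_{j\in B}t(\{j\})\qquad\text{for all nonempty }B\subseteq D,\tag{4}$$

with $\lambda=\kappa q$. The next result shows that (4) controls the proportional value. The perturbed game need not satisfy (4), and it needs to be accurate only on sets that contain a given set $H$ of weak players.

**Theorem 1 (Stability).** *Let $d=|D|\ge2$, let $s,t\in\mathcal M_D$, and let $t$ satisfy (4). Then*

$$\|\operatorname{PV}^0(D,s)-\operatorname{PV}^0(D,t)\|_1\le K^d\lambda^{d-1}\|s-t\|_\infty.\tag{5}$$

*More generally, suppose that $H\subseteq D$ and $\epsilon,\delta\ge0$ satisfy*

*(i) $t(\{j\})\le\delta$ for $j\in H$;*

*(ii) $s(\{j\})\ge t(\{j\})/2-\delta$ for $j\in D$;*

*(iii) $|s(B)-t(B)|\le\sqrt{\epsilon\,t(B)}+\delta$ for $H\subseteq B\subseteq D$.*

*Then, with $\nu=d-\max(1,|H|)$,*

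$$\|\operatorname{PV}^0(D,s)-\operatorname{PV}^0(D,t)\|_1\le K^d\Big\{\sqrt{\lambda^\nu\epsilon}+\lambda^{\min(\nu+1,\,d-1)}(\epsilon+\delta)\Big\}.\tag{6}$$

The power of $\lambda$ in (5) is optimal. For every $\lambda\ge2d$, Section S1.6 gives total-effect games that require a constant of at least $(\lambda/22)^{d-1}$.

The continuity lemma of Cho and Joseph (2026) uses a gap between the null and non-null values. Without a margin, the players may occupy many scales with no gap between them. We instead show that two independent random chains meet with high probability, and that errors below their meeting point cancel exactly.

## 4. Selection and Estimation

### 4.1 PRIME with an Arbitrary Selector

Given a selected set $\widehat A$ and risk estimates $\widehat{\mathcal L}(U)$ for $U\subseteq\widehat A$, PRIME forms

$$\widehat R(U)=[\widehat{\mathcal L}(U)-\widehat{\mathcal L}(\widehat A)]_+,\qquad \widehat V=\widehat R(\varnothing),\qquad \widehat T(B)=\widehat R(\widehat A\setminus B)/\widehat V.\tag{7}$$

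Let $\widetilde T$ be the Euclidean projection of $\widehat T$ onto $\mathcal M_{\widehat A}$. The estimate $\widehat\psi$ is $\operatorname{PV}^0(\widehat A,\widetilde T)$ padded with zeros. We set $\widehat\psi=0$ when $\widehat V=0$, so an unavailable allocation counts as an error.

The following bound is deterministic.

**Theorem 2.** *Suppose that $|A|\le q$, $|\widehat A|\le q$, and (3) holds for $D=A\cup\widehat A$ with some $\kappa\ge1$. Then*

$$\|\widehat\psi-\psi^\star\|_1\le\frac{(K\kappa q)^q}{V}\Big\{\max_{U\subseteq\widehat A}|\widehat{\mathcal L}(U)-\mathcal L(U)|+R(\widehat A)\Big\}.$$

Under the hypotheses of Theorem 3 of Cho and Joseph (2026), $A\subseteq\widehat A$ with probability tending to one. On this event $R(\widehat A)=0$, and their deletion margin gives $\kappa\le\operatorname{Var}(Y)/\Delta$ by Proposition 1(c). Their theorem therefore follows from Theorem 2. The bound also shows that coverage of $A$ is unnecessary: it is enough that the selected set loses little signal.

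### 4.2 Hold-Out PRIME

We next remove the assumptions on the selector and the risk estimates. Suppose $|Y|\le1$ and $n\ge3$, and fix any regression method with predictions in $[-1,1]$.

**Algorithm 1 (Hold-out PRIME).** Take three disjoint blocks of $n_0=\lfloor n/3\rfloor$ observations.

1. On the first block, fit $\widehat m_U$ by regressing $Y$ on $X_U$, for every $U$ with $|U|\le q$.
2. Let $\widehat A$ be a set whose fit has the smallest mean squared error on the second block.
3. For $U\subseteq\widehat A$, let $\overline{\mathcal L}(U)$ be the mean squared error of $\widehat m_U$ on the third block. Put $\widehat{\mathcal L}(U)=\min_{U'\subseteq U}\overline{\mathcal L}(U')$.
4. Compute $\widehat\psi$ from (7). The game $\widehat T$ is already monotone.

Comparing held-out risks of fitted regressions is a standard way to estimate importance (Williamson et al., 2023). In Step 3, a poor fit can only overstate a risk, up to sampling error. Together with the one-sided condition (ii) of Theorem 1, this means that only the fits on subsets of $A$ need to be accurate. Their error is

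$$\gamma_n=\max_{U\subseteq A}\mathbb E\|\widehat m_U-m_U\|^2.$$

**Theorem 3.** *If $|Y|\le1$ and Assumption 1 holds, Algorithm 1 satisfies*

$$\mathbb E\|\widehat\psi-\psi^\star\|_1\le K^q\left\{\sqrt{\frac{(\kappa q)^{q-1}}{nV}}+\frac{(\kappa q)^q}{V}\Big(\gamma_n+\frac{\log p}{n}\Big)\right\}.$$

The algorithm does not use $\kappa$ or $V$. Three choices of regression method make the bound explicit.

- **Discrete inputs.** If each input has at most four levels, cell means give $\gamma_n\le2\cdot4^q/n_0$.
- **Smooth means.** Suppose $X\in[0,1]^p$ and the $m_U$, $U\subseteq A$, lie in a fixed Hölder ball of order $\alpha$. Least squares over a net gives $\gamma_n=O(n^{-2\alpha/(2\alpha+q)})$ under any input law. For fixed $q$, $\kappa$, $V$ and $\alpha\ge q/2$, the error is $O(n^{-1/2}+\log p/n)$.
- **No smoothness.** If the law of $(X_A,Y)$ is fixed, a universally consistent method (Stone, 1977) gives $\gamma_n\to0$. For bounded $q$ and $\kappa$, the estimate is then consistent whenever $\log p=o(n)$.

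## 5. The Minimax Rate

Let $\mathcal P(p,q,\kappa)$ be the class of laws with $X\in\{0,1,2,3\}^p$, $|Y|\le1$ and $V\ge1/64$ that satisfy Assumption 1. Put

$$r_n=\sqrt{\frac{(\kappa q)^{q-1}}{n}}+\frac{(\kappa q)^q\log p}{n}.$$

The following theorem shows that both terms of Theorem 3 are necessary, including their different powers of $\kappa$.

**Theorem 4.** *For all $q\ge2$, $p\ge2q$, $\kappa\ge2$ and $n\ge3$,*

$$c\min\{1,c^qr_n\}\le\inf_{\widehat\psi}\ \sup_{\mathcal P(p,q,\kappa)}\mathbb E\|\widehat\psi-\psi^\star\|_1\le\min\{2,K^qr_n\}.$$

*Algorithm 1 with cell means attains the upper bound. The lower bound also holds in the maximum norm, and it holds when the input law is known.*

For fixed $q$, this determines the minimax rate jointly in $n$, $p$ and $\kappa$. Letting $\kappa\to\infty$ shows that uniqueness of $A$ alone does not permit uniform consistency, even with $q=2$ and $p=4$.

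A bounded function on a four-level grid extends to a polynomial whose Hölder norm is bounded in terms of $q$ and $\alpha$. The lower bound therefore applies to the smooth class of Section 4.2 when its radius is large enough. For fixed $q,\kappa\ge2$ and $\alpha\ge q/2$, with $V\ge1/64$, the minimax rate in that class is $\min\{1,n^{-1/2}+\log p/n\}$.

The next result identifies how far the assumption of bounded $q$ can be relaxed.

**Corollary 1.** *Fix $\kappa\ge2$ and $\theta\in(0,1)$. Let $p\ge2q\ge4$ depend on $n$, and put $\ell=\log(n/\log p)$. The minimax error over $\mathcal P(p,q,\kappa)$ can tend to zero only if $\ell\to\infty$. When $\ell\to\infty$, it tends to zero if*

$$q\le(1-\theta)\,\ell/\log\ell,$$

*and it stays bounded away from zero if*

$$q\ge(1+\theta)\,\ell/\log\ell.$$

In the same class, Step 2 of Algorithm 1 estimates $m$ with mean squared error $O\{(4^q+q\log p)/n\}$. This has the usual form for sparse regression (Yang and Tokdar, 2015). When $p$ is polynomial in $n$, prediction thus remains possible with $q$ of order $\log n$, whereas PME cannot be estimated beyond $q\sim\log n/\log\log n$.

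## 6. Conclusion

PME can be estimated without selection margins and without recovering the active set. The cost is a factor of roughly $(\kappa q)^q$ in sample size. This factor comes from the allocation rule, so no choice of selector or smoother removes it in the worst case.

Theorem 2 covers the forward–backward, local-linear procedure of Cho and Joseph, but we have not shown that this procedure attains the minimax rate. Algorithm 1 attains it with up to $(p+1)^q$ fits, a bounded response and a known bound $q$. The optimal rate for means with $\alpha<q/2$, and the bases of the exponential factors in Theorem 4, are not determined here.

# Supplementary Material

## S1. Proofs

### S1.1 Proof of Proposition 1

For (a), write $R(D\setminus B)=\inf_g\mathbb E\{m-g(X_{D\setminus B})\}^2$. Let $R_Q$ be the same infimum under the product measure $Q$. Then $c_1R_Q\le R\le c_2R_Q$. The inequality of Efron and Stein (1981), applied under $Q$ conditionally on $X_{D\setminus B}$, gives

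$$R_Q(D\setminus B)\le\sum_{j\in B}R_Q(D\setminus\{j\}).$$

Combining these inequalities proves (3).

For (b), let $\beta$ be the coefficient vector. Then $R(D\setminus B)=\beta_B^\top\operatorname{Cov}(X_B\mid X_{D\setminus B})\beta_B$. The eigenvalues of this conditional covariance lie between the extreme eigenvalues of $\operatorname{Cov}(X_D)$. Use the largest for $B$ and the smallest for each singleton.

For (c), the left side of (3) is zero if $B\cap A=\varnothing$. Otherwise it is at most one, and the right side is at least one. ∎

### S1.2 Two Lemmas on Random Chains

Let $D=\{1,\dots,d\}$ and $G_k=\{1,\dots,k\}$, with $G_0=\varnothing$. Let $s,t\in\mathcal M_D$ be positive, and let $(C_k)$ and $(C'_k)$ be independent random chains of $s$ and $t$. Define

$$J=\max\{k<d:\ C_k=C'_k=G_k\}.$$

The first lemma uses the path-switching device of Karlin and McGregor (1959) and Gessel and Viennot (1985).

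**Lemma 1.** *With $\varphi=\log(s/t)$,*

$$\|\operatorname{PV}(D,s)-\operatorname{PV}(D,t)\|_1\le2\,\mathbb E\min(1,\Sigma),\qquad\Sigma=\sum_{J<k<d}\{|\varphi(C_k)|+|\varphi(C'_k)|\}.$$

*Proof.* Fix $f:D\to[-1,1]$. For a pair of chains $\omega$, let $\Delta(\omega)$ be the value of $f$ at the last entrant of the first chain minus its value at the last entrant of the second. The norm in the lemma equals $\sup_f\mathbb E\Delta$.

Let $\bar\omega$ be obtained by exchanging $C_k$ and $C'_k$ for all $k>J$. This map is an involution on pairs of chains. It preserves $J$ and $\Sigma$, and it changes the sign of $\Delta$. Therefore

$$\mathbb E\Delta=\frac12\sum_\omega\Delta(\omega)\{\Pr(\omega)-\Pr(\bar\omega)\}\le\sum_\omega|\Pr(\omega)-\Pr(\bar\omega)|.$$

In the ratio $\Pr(\omega)/\Pr(\bar\omega)$, the normalizing constants and the factors up to level $J$ cancel. Hence its logarithm is at most $\Sigma$ in absolute value. The inequality $|x-y|\le(x+y)\min\{1,|\log(x/y)|\}$ completes the proof. ∎

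**Lemma 2.** *Let $1\le l<d$, $\eta>0$, $\Lambda\ge1$ and $0<u_{l+1}\le\dots\le u_d$. Suppose that both $v=s$ and $v=t$ satisfy*

$$v(G_l)\le\eta,\qquad u_{\max B}\le v(B)\le\Lambda u_{\max B}\quad\text{whenever }\max B>l.$$

*Then $\Pr(J<l)\le(16\Lambda)^{d-l}\eta$.*

*Proof.* Put $u_l=\eta/\Lambda$, so that $v(G_b)\le\Lambda u_b$ for all $b\ge l$. In Steps 1 and 2, $(C_k)$ is the random chain of either game. Its weight is a product over levels, so its parts below and above any level $e$ are independent given $C_e$.

*Step 1: one excursion.* Let $l\le b<e\le d$ and $h=e-b$, and suppose $u_{b+1}\ge8\Lambda u_b$. We show that

$$\Pr(C_k\ne G_k\text{ for all }b\le k<e\mid C_e=G_e)\le(4\Lambda)^h\,u_b/u_e.\tag{S1}$$

Call the letters $1,\dots,b$ small and the letters $b+1,\dots,e$ large. For a word that begins with a large letter, define its weight as the product over positions of $1/u_M$, where $M$ is the largest letter up to that position.

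Let $N_0$ be the total weight of the arrangements of the $h$ large letters. For $r\ge1$, consider the arrangements of $r$ given small letters together with the $h$ large letters. Call one *avoiding* if it begins with a large letter and, for each $b\le k<e$, no prefix consists exactly of the $r$ small letters and $b+1,\dots,k$. Let $N_r$ be the total weight of the avoiding words. It does not depend on which small letters are used. We claim that

$$N_r\le r!\binom{h+r-1}{r-1}u_{b+1}^{1-r}N_1,\qquad N_1\le2^{h-1}N_0/u_e.\tag{S2}$$

For the first inequality, delete all small letters except the last one. The resulting word is avoiding, because a prefix that contains the surviving small letter came from a prefix that contained all $r$ of them. Each deleted letter contributed a factor of at most $1/u_{b+1}$, and the other factors are unchanged. The original word is determined by the reduced word, the $r-1$ deleted positions and the order of the small letters. This proves the first inequality.

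For the second, relabel the small letter as $0$ and the large letters as $1,\dots,h$. Let $M_i$ be the running maximum at position $i$. A word is avoiding exactly when $M_i\ge i$ for $1\le i\le h$.

Fix such a sequence $(M_1,\dots,M_h)$, and let $I=\{2\le i\le h:M_i=M_{i-1}\}$. At a position in $I$, any unused letter below $M_i$ may be chosen, and all other positions are forced. The number of avoiding words with these running maxima is therefore $\prod_{i\in I}(M_i-i+2)$. The number of arrangements of $1,\dots,h$ with the same running maxima is $\prod_{i\in I}(M_i-i+1)$. The ratio of the two counts is at most $2^{h-1}$. The longer word has one extra factor $1/u_e$ in its weight, which proves (S2).

Given $C_e=G_e$, the lower part of the chain has probability proportional to $\prod_{k=1}^{e-1}v(C_k)^{-1}$. On the event in (S1), the last set $U$ of the chain that lies inside $G_b$ has size $b-r$ with $r\ge1$. The entrants after $U$ form an avoiding word. The total weight of the event is thus at most

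$$u_e\sum_{r=1}^bN_r\sum_{U\subseteq G_b,\ |U|=b-r}Z_v(U).$$

Each such $U$ extends to $G_b$ in $r!$ ways, through sets of value at most $\Lambda u_b$. Hence

$$\sum_{U\subseteq G_b,\ |U|=b-r}Z_v(U)\le\frac{(\Lambda u_b)^r}{r!}Z_v(G_b).$$

The chains that pass through $G_b$ have total weight at least $Z_v(G_b)\Lambda^{1-h}u_eN_0$. Put $z=\Lambda u_b/u_{b+1}\le1/8$. Dividing and using (S2), we bound the probability in (S1) by

$$2^{h-1}\Lambda^h\frac{u_b}{u_e}\sum_{r\ge1}\binom{h+r-1}{r-1}z^{r-1}=\frac{2^{h-1}\Lambda^h}{(1-z)^{h+1}}\frac{u_b}{u_e}\le(4\Lambda)^h\frac{u_b}{u_e}.$$

*Step 2: several levels.* Define

$$f_k=u_k(8\Lambda)^{-k},\qquad g_k=\min_{k\le i\le d}f_i,\qquad x_k=g_k/g_{k+1}\le1.$$

We prove by induction on $|I|$ that every $I\subseteq\{l,\dots,d-1\}$ satisfies

$$\Pr(C_k\ne G_k\text{ for all }k\in I)\le\prod_{k\in I}x_k.\tag{S3}$$

The case $I=\varnothing$ is trivial. Let $b=\min I$. If $x_b=1$, apply the induction hypothesis to $I\setminus\{b\}$.

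Otherwise $g_b=f_b<f_{b+1}$, so Step 1 applies for every $e>b$. Its bound is

$$2^{-(e-b)}f_b/f_e\le2^{-(e-b)}g_b/g_e=2^{-(e-b)}\prod_{b\le k<e}x_k.$$

Split the event in (S3) according to the first level $e>b$ with $C_e=G_e$. Conditional independence and the induction hypothesis bound its probability by

$$\sum_{e>b}2^{-(e-b)}\prod_{b\le k<e}x_k\prod_{k\in I,\ k\ge e}x_k\le\prod_{k\in I}x_k.$$

*Step 3: two chains.* If $J<l$, the levels $l,\dots,d-1$ can be split into a set where $C_k\ne G_k$ and a complementary set where $C'_k\ne G_k$. There are $2^{d-l}$ splits, and the numbers $x_k$ are the same for both games. Independence and (S3) give

$$\Pr(J<l)\le2^{d-l}g_l/g_d\le2^{d-l}f_l/f_d=(16\Lambda)^{d-l}u_l/u_d.$$

Finally, $1=v(D)\le\Lambda u_d$, so $u_l/u_d\le\eta$. ∎

### S1.3 Proof of Theorem 1

Inequality (5) is the case $H=\varnothing$, $\epsilon=0$, $\delta=\|s-t\|_\infty$ of (6), so we prove (6).

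Replacing $s$ and $t$ by $\max(s,\theta)$ and $\max(t,\theta)$ on nonempty sets preserves (4). It also preserves (i)–(iii), with $\delta+\theta$ in place of $\delta$. By letting $\theta\downarrow0$, we may assume that both games are positive and that $\tau=16(\epsilon+\delta)>0$.

Label the players so that $w_j=t(\{j\})$ is nondecreasing. Let $l_0$ be the number of players with $w_j\le\tau$. By (i), $H\subseteq G_{l_0}$. If $l_0=d$, then $1\le\lambda\tau$ by (4), and (6) holds because its left side is at most two. Assume from now on that $l_0<d$.

If $B\supseteq H$ and $\max B>l_0$, then $t(B)>\tau$. Condition (iii) gives $|s(B)/t(B)-1|\le1/2$, and hence

$$|\varphi(B)|\le2\big\{\sqrt{\epsilon/t(B)}+\delta/t(B)\big\}.\tag{S4}$$

For any $B$ with $j=\max B>l_0$, monotonicity and (ii) now give

$$w_j/3\le s(B)\le s(G_j)\le\tfrac32t(G_j)\le\tfrac32\lambda w_j.$$

The outer bounds also hold for $t(B)$.

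Thus Lemma 2 applies at each level $\max(1,l_0)\le l<d$, with $u_j=w_j/3$ and $\Lambda=9\lambda/2$. By (iii), we may take $\eta=2t(G_l)+\tau$. Since $t(G_1)=w_1$ and $t(G_l)\le\lambda w_l$,

$$\Pr(J<l)\le3\cdot72^d\,\lambda^{\min(d-l+1,\,d-1)}\max(w_l,\tau).\tag{S5}$$

We bound $\mathbb E\min(1,\Sigma)$ according to the value of $J$. The event $\{J<l_0\}$ is empty if $l_0=0$. Otherwise $l_0\ge\max(1,|H|)$, and (S5) gives

$$\Pr(J<l_0)\le3\cdot72^d\lambda^{\min(\nu+1,\,d-1)}\tau.$$

Next let $l_0<l<d$. Then $l\ge|H|+1$, so the exponent in (S5) is at most $\nu$. With $L=3\cdot72^d\lambda^\nu$,

$$\Pr(J=l-1)\le\min(1,Lw_l).$$

On $\{J=l-1\}$, every set that appears in $\Sigma$ contains $G_{l-1}\supseteq H$ and has $t$-value at least $w_l$. By (S4), this event contributes at most

$$4d\min(1,Lw_l)\big(\sqrt{\epsilon/w_l}+\delta/w_l\big)\le4d\big(\sqrt{L\epsilon}+L\delta\big).$$

On $\{J=d-1\}$ we have $\Sigma=0$. Sum over $l$, use $\nu\le\min(\nu+1,d-1)$, and apply Lemma 1. ∎

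### S1.4 Proof of Theorem 2

We first record a consequence of Theorem 1 that serves both upper bounds. Write $x_U=R(U)/V$.

**Lemma 3.** *Suppose that $|A|\le q$, $1\le|\widehat A|\le q$, and (3) holds on $D=A\cup\widehat A$. Let $\widetilde T\in\mathcal M_{\widehat A}$ and $\epsilon,\delta\ge0$ satisfy $x_{\widehat A}\le\delta$ and*

$$\begin{aligned}\widetilde T(\widehat A\setminus U)&\ge x_U-\sqrt{\epsilon x_U}-\delta&&\text{for }U\subseteq\widehat A,\\ \widetilde T(\widehat A\setminus U)&\le x_U+\sqrt{\epsilon x_U}+\delta&&\text{for }U\subseteq A\cap\widehat A.\end{aligned}$$

*Then the zero-padded allocation $\widehat\psi$ of $\widetilde T$ satisfies*

$$\|\widehat\psi-\psi^\star\|_1\le K^q\big\{\sqrt{(\kappa q)^{q-1}\epsilon}+(\kappa q)^q(\epsilon+\delta)\big\}.$$

*Proof.* If $|D|=1$, the two vectors are equal. Otherwise put $t=T_D$ and $s(B)=\widetilde T(B\cap\widehat A)$. By the consequences of (1), their padded allocations are $\psi^\star$ and $\widehat\psi$.

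Let $H$ be the symmetric difference of $A$ and $\widehat A$. We check the conditions of Theorem 1 with $\delta+\epsilon$ in place of $\delta$.

For (i), $t(\{j\})=0$ if $j\notin A$, and $t(\{j\})\le x_{\widehat A}\le\delta$ if $j\notin\widehat A$. This also gives (ii) for $j\notin\widehat A$. For $j\in\widehat A$, condition (ii) follows from $x_{\widehat A\setminus\{j\}}\ge t(\{j\})$ and $x-\sqrt{\epsilon x}\ge(x-\epsilon)/2$.

For (iii), let $B\supseteq H$ and $U=D\setminus B$. Then $U\subseteq A\cap\widehat A$, $t(B)=x_U$ and $s(B)=\widetilde T(\widehat A\setminus U)$.

Finally, $|D|\le2q$ and (4) holds with $\lambda=\kappa q$. If $A=\widehat A$, then $\nu=|A|-1\le q-1$. If $A\ne\widehat A$, then $\nu=|A\cap\widehat A|\le q-1$. Apply (6). ∎

To prove Theorem 2, let $\delta_0$ be the expression in braces there, divided by $V$. The error is at most two, so we may assume $\delta_0\le1/4$.

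For $U\subseteq\widehat A$, we have $\mathcal L(U)-\mathcal L(\widehat A)=R(U)-R(\widehat A)$. Hence $|\widehat R(U)-R(U)|\le2\delta_0V$. In particular, $\widehat V\ge V/2$. The identity

$$\widehat T(\widehat A\setminus U)-x_U=\frac{\{\widehat R(U)-R(U)\}-x_U(\widehat V-V)}{\widehat V}\tag{S6}$$

shows that $\widehat T(B)$ lies between $x_{\widehat A\setminus B}-8\delta_0$ and $x_{\widehat A\setminus B}+8\delta_0$.

Both bounds are monotone in $B$. Clipping $\widetilde T$ to this band therefore gives an element of $\mathcal M_{\widehat A}$ that is no farther from $\widehat T$. By uniqueness of the projection, $\widetilde T$ already lies in the band. Lemma 3 with $\epsilon=0$ and $\delta=8\delta_0$ completes the proof. ∎

### S1.5 Proof of Theorem 3

We use the following hold-out inequality (Györfi et al., 2002, Theorem 7.1). Let $|Y|\le1$, and let $f_1,\dots,f_M$ be fixed functions with values in $[-1,1]$. The minimizer $\widehat f$ of the empirical squared error among them, on $n_0$ independent observations, satisfies

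$$\mathbb E\|\widehat f-m\|^2\le2\min_i\|f_i-m\|^2+K(1+\log M)/n_0.\tag{S7}$$

Define

$$\mathcal E(U)=\|\widehat m_U-m\|^2=R(U)+\|\widehat m_U-m_U\|^2,\qquad\xi=\max_{U\subseteq A}\|\widehat m_U-m_U\|^2.$$

There are at most $(p+1)^q$ candidates in Step 2, and $A$ is one of them. Applying (S7) conditionally on the first block gives

$$\mathbb E\,\mathcal E(\widehat A)\le2\gamma_n+Kq\log p/n.\tag{S8}$$

Also $\mathbb E\xi\le2^q\gamma_n$.

Let $\overline{\mathcal L}_0$ be the mean squared error of $m$ itself on the third block. Given the first two blocks, $\overline{\mathcal L}(U)-\overline{\mathcal L}_0$ has mean $\mathcal E(U)$. Its variance is at most $16\mathcal E(U)/n_0$, because $|(Y-f)^2-(Y-m)^2|\le4|f-m|$.

Let $\zeta\ge0$ be the smallest number such that

$$|\overline{\mathcal L}(U)-\overline{\mathcal L}_0-\mathcal E(U)|\le\zeta\sqrt{\mathcal E(U)}\qquad\text{for all }U\subseteq\widehat A.$$

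Bounding a maximum by a sum gives $\mathbb E\zeta^2\le16\cdot2^q/n_0$.

For $U'\subseteq U$, we have $\mathcal E(U')\ge R(U)$. For $x\ge y\ge0$, we have $x-\zeta\sqrt x\ge y-\zeta\sqrt y-\zeta^2/4$. These facts yield

$$\widehat{\mathcal L}(U)-\overline{\mathcal L}_0\ge R(U)-\zeta\sqrt{R(U)}-\zeta^2/4\qquad(U\subseteq\widehat A).$$

For $U\subseteq A\cap\widehat A$, the bound $\mathcal E(U)\le R(U)+\xi$ yields

$$\widehat{\mathcal L}(U)-\overline{\mathcal L}_0\le R(U)+\zeta\sqrt{R(U)}+\tfrac32\xi+\zeta^2/2.$$

In the same way,

$$-\zeta^2/4\le\widehat{\mathcal L}(\widehat A)-\overline{\mathcal L}_0\le\tfrac32\mathcal E(\widehat A)+\zeta^2/2.$$

Put $\chi=\xi+\mathcal E(\widehat A)+\zeta^2$. Since $\widehat{\mathcal L}(U)\ge\widehat{\mathcal L}(\widehat A)$, subtraction gives

$$\begin{aligned}\widehat R(U)-R(U)&\ge-\zeta\sqrt{R(U)}-2\chi&&(U\subseteq\widehat A),\\ \widehat R(U)-R(U)&\le\zeta\sqrt{R(U)}+2\chi&&(U\subseteq A\cap\widehat A).\end{aligned}$$

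In particular, $|\widehat V-V|\le\zeta\sqrt V+2\chi$.

If $\chi\le V/100$, then $\widehat V\ge V/2$. By (S6) and $x_U\le\sqrt{x_U}$, Lemma 3 applies with $\epsilon=16\zeta^2/V$ and $\delta=8\chi/V$. Therefore

$$\|\widehat\psi-\psi^\star\|_1\le K^q\big\{\zeta\sqrt{(\kappa q)^{q-1}/V}+(\kappa q)^q\chi/V\big\}.$$

If $\chi>V/100$, the same bound holds because the error is at most two. Taking expectations and using (S8) proves the theorem. ∎

**The stated values of $\gamma_n$.** Consider a cell of probability $\pi$ that contains $N$ training observations. Its sample mean, set to zero if $N=0$, has conditional mean squared error at most $2/(N+1)$. Since $\mathbb E\{1/(N+1)\}\le1/(n_0\pi)$, each of the at most $4^q$ cells contributes at most $2/n_0$.

A Hölder ball in dimension at most $q$ has a uniform $\theta$-net of log-cardinality $O(\theta^{-q/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Clip the net to $[-1,1]$, take $\theta=n^{-\alpha/(2\alpha+q)}$, and apply (S7) to $(X_U,Y)$.

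### S1.6 Proof of Theorem 4

The upper bound is Theorem 3 with cell means. We prove the lower bound in the maximum norm, using a single input law.

**The input law.** Put

$$d=q-1,\qquad\pi=2^{-1/d},\qquad y=1-\pi,\qquad\sigma=y/(\kappa-1)\le1/2.$$

Let the core inputs $X_1,\dots,X_d$ be independent Bernoulli$(\pi)$ variables, and put $S=X_1\cdots X_d$. Let $S'$ be the product of $S$ and an independent Bernoulli$(1-\sigma)$ variable.

Independently of these, let $W_0$ be a uniform sign. For $q\le j\le p$, let $W_j=W_0\xi_j$, where the $\xi_j$ are further independent signs with mean $\sqrt{1-1/\kappa}$, and hence variance $1/\kappa$. The proxy inputs are

$$X_j=2S'+(1+W_j)/2,\qquad q\le j\le p.$$

Observing $X_j$ is the same as observing $(S',W_j)$.

For $q\le i\le p$ and $0<\beta\le1$, let $Y\in\{-1,1\}$ have conditional mean

$$m=(S+\beta W_i)/4.$$

Write $x=\beta^2$ and $A=\{1,\dots,d,i\}$. Then $|m|\le1/2$ and $V=(1/4+x)/16\ge1/64$.

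**Membership in the class.** Let $D\supseteq A$, and let $B\subseteq D$ contain $k$ core inputs. Let $Q$ be the set of proxies in $D\setminus B$. The signs are independent of the core and of $S'$, so

$$16R(D\setminus B)=x\,\mathbb E\operatorname{Var}(W_i\mid W_Q)+\begin{cases}\alpha_k,&Q=\varnothing,\\ b_k,&Q\ne\varnothing,\end{cases}\tag{S9}$$

where

$$\alpha_k=\frac{1-\pi^k}2,\qquad b_k=\frac{\sigma(1-\pi^k)}{2(\sigma\pi^k+1-\pi^k)}.$$

Indeed, $S$ is uncertain only when all retained core inputs equal one, which has probability $\pi^{d-k}$. Given this event, $S$ is Bernoulli$(\pi^k)$. If $S'$ is also observed, uncertainty remains only when $S'=0$, where the outcomes $S=1$ and $S=0$ have masses $\sigma\pi^k$ and $1-\pi^k$. The formulas follow from $\pi^d=1/2$.

For $1\le k\le d$, we have $ky/2\le1-\pi^k\le ky$ and $\alpha_k/b_k=\pi^k+(1-\pi^k)/\sigma$. Consequently,

$$b_k\le\alpha_k\le k\alpha_1\le\kappa kb_1,\qquad\alpha_k/b_k\ge\kappa k/4.\tag{S10}$$

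In (S9), deleting one core input costs $b_1$. Deleting $i$ alone costs at least $x\operatorname{Var}(W_i\mid W_0)=x/\kappa$. Deleting $B$ costs at most $\kappa kb_1+x\mathbf 1\{i\in B\}$.

Hence (3) holds for every $D\supseteq A$. For $D=P$, each member of $A$ has a positive deletion loss, so $A$ is the unique minimal set. The law therefore belongs to $\mathcal P(p,q,\kappa)$.

**The allocation of the weak input.** By (S10) and $d!\ge(d/\mathrm e)^d$,

$$\Gamma:=\prod_{k=1}^d\frac{\alpha_k}{b_k}\ge\max\{1,(\kappa q/22)^{q-1}\}.\tag{S11}$$

Write $\psi(x)=\psi_i^\star$. Formula (2), with $a_k=\alpha_k+x$, gives

$$\frac1{\psi(x)}=\Phi(x)+\frac{\Theta(x)}x,\qquad\Theta(x)=b_1\prod_{k=2}^d\frac{b_k}{\alpha_{k-1}+x},\tag{S12}$$

where $\Phi(x)$ is the sum of the terms with $j\ge1$ in (2). Both $\Phi$ and $\Theta$ are continuous, positive and nonincreasing. Also $\Theta(0)=\alpha_d/\Gamma=1/(4\Gamma)$.

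For $k\ge2$, we have $b_k\le\sigma/2\le y/2$ and $\alpha_{k-1}\ge(k-1)y/4$. Thus $b_k/\alpha_{k-1}\le2/(k-1)$. A product of $r$ such factors with distinct indices is at most $2^r/r!$, so $\Phi\le\mathrm e^2$. It follows that

$$\psi(x)\ge\tfrac18\min(1,\Gamma x).\tag{S13}$$

For two of our laws with means $m$ and $m'$, bounding the conditional Kullback–Leibler divergence by the chi-square divergence gives, for $n$ observations,

$$\operatorname{KL}\le\tfrac43n\|m-m'\|^2.\tag{S14}$$

We now apply the standard testing reductions (Tsybakov, 2009, Chapter 2).

**The selection term.** Let $M=p-q+1$, so that $M\ge\max(3,\sqrt p)$. Fix $x=\min\{1,\kappa\log M/(2n)\}$, and let $i$ range over the $M$ proxies.

For $i\ne i'$, we have $\mathbb E(W_i-W_{i'})^2=2/\kappa$. By (S14), the pairwise divergences are at most $nx/(6\kappa)\le(\log M)/12$. Fano's inequality shows that every estimator of $i$ has average error probability at least

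$$1-\frac1{12}-\frac{\log2}{\log3}>\frac14.$$

The $M$ target vectors are separated by at least $\psi(x)$ in the maximum norm. By (S13) and $\Gamma\ge1$, the minimax error is at least

$$\frac1{64}\min\Big\{1,\frac{\kappa\Gamma\log p}{4n}\Big\}.\tag{S15}$$

**The square-root term.** Fix $i$. Let $x_0$ be the positive solution of $\Theta(x_0)=x_0$, so that $x_0\le1/(4\Gamma)\le1/4$. Put

$$\beta_0=\sqrt{x_0},\qquad h=\min(\beta_0,n^{-1/2}),\qquad x_1=(\beta_0+h)^2\le1.$$

By (S12), both $\psi(x_0)$ and $\psi(x_1)$ exceed $1/9$. Moreover,

$$\frac1{\psi(x_0)}-\frac1{\psi(x_1)}\ge1-\frac{x_0}{x_1}\ge\frac h{2\beta_0}\ge\frac12\min\{1,\sqrt{\Gamma/n}\}.$$

The two targets therefore differ by at least $\min\{1,\sqrt{\Gamma/n}\}/162$.

By (S14), the divergence between the two samples is at most $nh^2/12\le1/12$. Pinsker's inequality and Le Cam's two-point bound show that the minimax error is at least $c\min\{1,\sqrt{\Gamma/n}\}$. Combining this with (S15) and (S11) proves the theorem. ∎

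**Sharpness of (5).** Let $t_x$ be the game $T_A$ constructed above, and let $t_0$ be its limit as $x\downarrow0$. These games have $q$ players and satisfy (4) with $\lambda=\kappa q$. We have $\|t_x-t_0\|_\infty\le4x$, and player $i$ receives zero under $t_0$. By (S12), $\psi(x)/x\to4\Gamma$. Any valid constant in (5) is therefore at least $\Gamma\ge(\lambda/22)^{q-1}$.

### S1.7 Proof of Corollary 1

By Theorem 4, the minimax error is at least $c\min\{1,(c\kappa q)^q\mathrm e^{-\ell}\}$. It is at most $\sqrt z+z$, where $z=(K\kappa q)^q\mathrm e^{-\ell}$.

Since $\inf_{q\ge2}(c\kappa q)^q>0$, the lower bound can tend to zero only if $\ell\to\infty$. For every fixed $a>0$, the function $q\log(aq)$ is eventually increasing. At $q=(1\pm\theta)\ell/\log\ell$, it equals $\{1\pm\theta+o(1)\}\ell$. Substituting this into the two bounds proves the remaining claims. ∎
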